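# How Late Can Live Gradient Compensation Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Live Gradient Compensation (LGC) lets a parameter server step with the average gradient of its fastest workers and correct the step one round later. We determine what is achievable when the corrections are arbitrarily late and come in any number of installments. Suppose that the server's version of a gradient has error $\delta_k$ after $k$ rounds and is exact after $m$ rounds, and that $\delta_0=G$ bounds the gradient itself. For convex objectives with a minimizer within distance $D$, the minimax error after $T$ rounds lies between $D\Gamma/\sqrt{T+m}$ and $D\Gamma/\sqrt{T+1}$. Here $\Gamma=\sum_k\sqrt{v_k-v_{k+1}}$, and $(v_k)$ is the greatest convex minorant of $(\delta_k^2)$. For one correction of size $\delta$ that is $\tau$ rounds late, $\Gamma$ has order $G+\delta\sqrt\tau$, whereas the best earlier guarantee gives $\sqrt{G^2+2\tau G\delta}$. A small change to LGC attains the optimal constant. For a single correction, unmodified LGC already attains the optimal order, although its regret is as large as the earlier guarantee. We also find the minimax rates for smooth convex and noiseless non-convex objectives.**

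***Index Terms*—Straggler, Gradient Compensation, Delayed Feedback, Non-IID, Minimax Complexity**

## I. Introduction

A synchronous parameter server runs at the pace of its slowest worker. Stepping with the fastest $K$ of $N$ gradients removes this dependence [2], [3], but biases the step when the workers hold different data. Xu, Huang, Song and Lan [1] proposed Live Gradient Compensation (LGC), which takes the biased step at once and cancels the bias in the next round. They proved that LGC keeps the leading term of the rate of synchronous SGD.

If every straggler is only one round late, waiting for all of them costs at most a factor of two. Compensation has much more to offer when some replies take hundreds of rounds. The server then holds a version of each past gradient that improves with age. This raises two questions. How late may the corrections be before they slow down training? And is subtracting the old error the best way to use them?

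Consider gradients of norm at most $G$, a live estimate with error $\delta=G/10$, and a correction that is $\tau=100$ rounds late. Waiting multiplies the number of rounds by $101$. The best guarantee we know of, from optimistic learning with delay [4], multiplies it by $21$. We show that the exact asymptotic factor is about $3.98$. In general, a lateness of order $(G/\delta)^2$ costs only a constant factor, while the earlier guarantee allows order $G/\delta$.

Our contributions are the following.

- For every error profile, we find the minimax error of Lipschitz convex optimization, including its leading constant. An explicit method, shrink-and-refund LGC (SR-LGC), attains it.
- We prove that unmodified LGC attains the optimal order on a fixed convex objective when its corrections are no larger than the errors they remove. Its regret is polynomially worse, so a worst-case regret bound cannot give this result.
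- For non-IID workers with many different delays, we show that the cost is governed by the mean of the square roots of the delays.
- We find the minimax rate for smooth convex objectives. For noiseless non-convex objectives, corrections cannot improve the order obtained by waiting for a well-chosen time and discarding later replies.

## II. Related Work

LGC [1] is a form of error feedback [5], [6]. Delayed gradient averaging [7] likewise replaces a provisional gradient several rounds later. The usual analysis of such methods bounds the distance between the true iterate and a virtual one by the total uncorrected error. In [14], gradient errors are never corrected.

In most work on delays, each gradient is either missing or fully known. The optimal order of regret is attained by interleaving independent learners [8], and [9], [10] treat more general delays. Lower bounds for optimization are given in [12]. Without delay, the exact minimax error is $DG/\sqrt{T+1}$ [13]. Early proxies for delayed outcomes are studied in [11] for a factored prediction model. In [15], it is shown that similarity between workers does not help at high accuracy when slow workers produce fewer samples. Our stragglers are late but answer every round.

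The closest result is that of Flaspohler et al. [4, Theorem 5], who allow hints for the missing gradients. With the latest versions as hints, their unconstrained Euclidean method is LGC. Their bound then gives error $D\sqrt{C/T}$, where $C=G^2+2G\sum_{k\ge1}\delta_k$. We replace $\sqrt C$ by the optimal constant, which can be smaller by a factor of order $m^{1/4}$.

Several of our tools are known. Lemma 2 is a follow-the-regularized-leader argument with hints [16], [17]. Quadratics centered at past iterates appear in [16], but ours are negative and are later withdrawn. Comparing an iterate with earlier ones is a device from [18]. Acceleration through averaging and hints follows [19], [20]. The lower bounds adapt the hard functions and rotations of [12], [21]–[23]. An expression of the same form as $\Gamma$ arises in the allocation of Monte Carlo effort [24].

## III. The Proposed SR-LGC Framework

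### A. System Model for Late Corrections

The server minimizes $F=\frac1N\sum_iF_i$. In round $t$ it broadcasts $x_t$, and each worker computes a stochastic subgradient there. Let $g_t$ be the average of all $N$. A vector from round $t$ is available at *age* $k$ if it can be used to choose $x_{t+k}$.

The $i$-th reply to each round arrives by age $d_i$, where $1=d_1=\dots=d_K\le\dots\le d_N=m$. The order of the workers may change between rounds. Let $K_k=\#\{i:d_i\le k\}$, and let the *version* $h_{t,k}$ be the average of the first $K_k$ replies.

Suppose that $\|\nabla F_i-\nabla F\|\le\beta$, and that the workers' sampling noises have variance at most $\sigma^2$ and are independent of each other and of the arrival order. Then [1, Lemma 1] gives

$$\mathbb E\|g_t-h_{t,k}\|^2\le\beta^2\min\Big\{1,\frac{(N-K_k)^2}{K_k^2}\Big\}+\frac{N-K_k}{NK_k}\sigma^2. \tag{1}$$

Most of our results use only a bound of this kind.

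**Assumption 1.** *There are numbers $\delta_1\ge\dots\ge\delta_{m-1}>0$, with $\delta_k=0$ for $k\ge m$, such that $\mathbb E\|g_t-h_{t,k}\|^2\le\delta_k^2$ for all $k\ge1$. Given the past, the mean of $g_t$ is a subgradient of $F$ at $x_t$.*

LGC always uses the latest version of every gradient:

$$x_s=-\eta\sum_{t=1}^{s-1}h_{t,s-t}. \tag{2}$$

We speak of a *single correction* when $m=\tau+1$, $h_{t,1}=\dots=h_{t,\tau}=h_t$ and $\delta_1=\dots=\delta_\tau=\delta$. With vectors of index $t\le0$ set to zero, (2) then reads

$$x_{t+1}=x_t-\eta(h_t+g_{t-\tau}-h_{t-\tau}). \tag{3}$$

The case $\tau=1$ is the method of [1] with complete mini-batches.

### B. Shrinking and Refunding

SR-LGC moves only part of the way toward each new version. It also adds a weight decay term to each provisional gradient and refunds that term as the gradient ages.

**Algorithm 1** Shrink-and-Refund LGC

**Input:** a closed convex set $\mathcal X$ with projection $\Pi$, and weights $\rho_0\ge\dots\ge\rho_{m-1}>0$, with $\rho_k=0$ for $k\ge m$.

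**For** $s=1,2,\dots$, the server does the following.

1. Choose a guess $\bar h_{s,0}=h_{s,0}$ for $g_s$. The guess is $0$ unless stated otherwise.
2. For each earlier round $t$ of age $k=s-t\le m$, set
$$\bar h_{t,k}=\frac{\rho_k}{\rho_{k-1}}\bar h_{t,k-1}+\Big(1-\frac{\rho_k}{\rho_{k-1}}\Big)h_{t,k}. \tag{4}$$
This gives $\bar h_{t,m}=g_t$, and we keep $\bar h_{t,k}=g_t$ for $k>m$.
3. Broadcast $x_s=\Pi(\tilde x_s)$, where
$$\tilde x_s=-\frac1{\rho_0}\Big[h_{s,0}+\sum_{t=1}^{s-1}\big(\bar h_{t,s-t}+\rho_{s-t}x_t\big)\Big]. \tag{5}$$

The server stores $O(m)$ vectors, and the workers are unchanged. For a single correction, take no constraint, $\rho_0=1/\eta$ and $\rho_1=\dots=\rho_\tau=\kappa/\eta$. The method becomes

$$x_{t+1}=(1-\kappa)\big[x_t-\eta(h_t+g_{t-\tau}-h_{t-\tau})\big]+\kappa\big[x_{t-\tau}-\eta g_{t-\tau}\big]. \tag{6}$$

The first bracket is the LGC step. The second redoes the old step with the complete gradient. Thus (6) interpolates between LGC and the interleaved learners of [8].

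## IV. Theoretical Analysis

All proofs are in the Appendix.

### A. Preliminaries

**Assumption 2.** *$F$ is convex on a Euclidean space and has a minimizer $x^*$ with $\|x^*\|\le D$. We write $F^*=F(x^*)$.*

In the *Lipschitz case* we also assume $\mathbb E\|g_t\|^2\le G^2$, with $G>0$ and $G\ge\delta_1$, and put $\delta_0=G$. In the *smooth case* we assume instead that $\nabla F$ is $L$-Lipschitz and $\mathbb E\|g_t-\nabla F(x_t)\|^2\le\sigma_0^2$. In the setting of (1), $\sigma_0^2=\sigma^2/N$.

After $T$ rounds, the server outputs a point using the versions $h_{t,k}$ with $t+k\le T+1$. The *minimax error* $\mathcal E_T$ is the infimum, over deterministic servers, of the worst expected value of $F-F^*$ at the output. The worst case ranges over all admissible instances in all dimensions.

Let $(v_k)_{k=0}^m$ be the greatest convex sequence with $v_k\le\delta_k^2$. Define

$$c_k=\sqrt{v_k-v_{k+1}},\qquad\Gamma=\sum_{k=0}^{m-1}c_k,\qquad H_w=\sum_{k>w}(\delta_{k-1}-\delta_k)\sqrt k. \tag{7}$$

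**Lemma 1.** *We have $c_0\ge\dots\ge c_{m-1}>0$ and $H_0\le\Gamma\le4H_0$. With the convention $1/c_{-1}=0$,*

$$\sum_{k=0}^{m-1}\Big(\frac1{c_k}-\frac1{c_{k-1}}\Big)\delta_k^2=\Gamma. \tag{8}$$

Summation by parts shows that $H_0$, and hence $\Gamma$, has the order of $\sum_k\delta_k/\sqrt{k+1}$.

### B. Convergence Analysis of SR-LGC

The basic inequality holds for arbitrary vectors, including those chosen by an adaptive adversary.

**Lemma 2.** *Let $\lambda_0=1/\rho_0$ and $\lambda_k=1/\rho_k-1/\rho_{k-1}$ for $1\le k<m$. For any $g_t$ and $h_{t,k}$ with $h_{t,m}=g_t$, and any $u\in\mathcal X$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac{\|u\|^2}2\sum_{k=0}^{m-1}\rho_k+\frac12\sum_{t=1}^T\sum_{k=0}^{m-1}\lambda_k\|g_t-h_{t,k}\|^2. \tag{9}$$

The best choice of weights in (9) matches a lower bound for all servers.

**Theorem 1.** *Under Assumptions 1 and 2, in the Lipschitz case,*

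$$\frac{D\Gamma}{\sqrt{T+m}}\le\mathcal E_T\le\frac{D\Gamma}{\sqrt{T+1}}. \tag{10}$$

*The upper bound is attained by the average of $x_1,\dots,x_{T+1}$ from Algorithm 1, with $\rho_k=c_k\sqrt{T+1}/D$ and any $\mathcal X\ni x^*$.*

**Remark 1.** Let $\delta_k=G(k+1)^{-\alpha}$ for $k<m$. Then $\Gamma$ stays bounded as $m\to\infty$ exactly when $\alpha>1/2$. The earlier constant $\sqrt C$ stays bounded only when $\alpha>1$. Lemmas 1 and 2 also give regret at most $D\Gamma\sqrt T$ when the convex loss changes from round to round.

**Corollary 1.** *For a single correction,*

$$\Gamma=\begin{cases}\sqrt{G^2-\delta^2}+\delta\sqrt\tau,&\delta^2\le\frac{\tau}{\tau+1}G^2,\\[2pt] G\sqrt{\tau+1},&\text{otherwise.}\end{cases} \tag{11}$$

*In the first case, (6) attains the upper bound in (10) with $\kappa=\delta/\sqrt{\tau(G^2-\delta^2)}$ and $\eta=D/\sqrt{(T+1)(G^2-\delta^2)}$.*

*In that case, suppose also that $\delta=\beta\min\{1,(N-K)/K\}$. Then the lower bound in (10), multiplied by $\sqrt{\tau/(\tau+1)}$, holds for $N$ noiseless workers with convex objectives whose subgradients lie within $\beta$ of their average. It holds even if the same $N-K$ workers are always late and the server sees every reply separately.*

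The second line of (11) is the constant for a server with no live estimate. So the live estimate loses all worst-case value at $\delta^2=G^2\tau/(\tau+1)$. For the one-round delay of [1], this threshold is $\delta=G/\sqrt2$.

### C. Convergence Analysis of Unmodified LGC

We first show that the earlier guarantee is tight for the regret of LGC.

**Proposition 1.** *Let $T\ge3m$ and $C=G^2+2G\sum_{k\ge1}\delta_k$. Let $\mathcal R(\eta)$ be the supremum of $\sum_{t\le T}\langle g_t,x_t-u\rangle$ for (2), over $\|u\|\le D$ and all sequences with $\|g_t\|\le G$ and $\|g_t-h_{t,k}\|\le\delta_k$. Then*

$$D\sqrt{C(T-3m)}\le\inf_{\eta>0}\mathcal R(\eta)\le D\sqrt{CT}.$$

The hard sequence drives the iterate at full speed in one direction and then back. On a fixed convex objective, an iterate with a small objective gap cannot move far. This yields a stronger bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\mathbb E\|g_t\|^2\le G^2+2L\,\mathbb E[F(x_t)-F^*]$ for some $G,L\ge0$. Suppose that $\mathbb E\|h_{t,k}-h_{t,k-1}\|^2\le b_k^2$ for $2\le k\le m$, and put $B=\sum_{k=2}^mb_k\sqrt{k-1}$. If $4L\eta\le1$, then (2) satisfies*

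$$\frac1T\sum_{t=1}^T\mathbb E[F(x_t)-F^*]\le\frac{2D^2}{\eta T}+2\eta(G^2+15B^2). \tag{12}$$

In the Lipschitz case we take $L=0$. If $b_k=O(\delta_{k-1}-\delta_k)$, as for a single correction, then $B=O(H_0)$. Tuning $\eta$ therefore gives the optimal order $D\Gamma/\sqrt T$. The hard sequence of Proposition 1 also has $b_k=\delta_{k-1}-\delta_k$, so the fixed objective is essential.

**Remark 2.** Under the assumptions of [1] and Assumption 2, we may take $G^2=\sigma^2/N$. For a single correction, with $\delta^2$ given by (1), the bound becomes

$$\frac{2D^2}{\eta T}+\frac{2\eta\sigma^2}{N}+30\eta\tau\delta^2\qquad\text{for every }\eta\le\frac1{4L}. \tag{13}$$

Bounding the distance to the virtual iterate by $\eta\tau\delta$ would give a last term of order $L\eta^2\tau^2\delta^2$. The last term in (13) is linear in $\tau$ and does not involve $L$.

**Corollary 2.** *Consider noiseless workers under Assumption 2, whose subgradients lie within $\beta$ of their average $g_t$, where $\|g_t\|\le G$. Suppose that $\beta\le G$, $K\ge N/2$ and $m\le T$. The minimax error of a server that sees every reply separately is*

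$$\Theta\bigg(\frac D{\sqrt T}\Big(G+\frac\beta N\sum_{i=1}^N\sqrt{d_i}\Big)\bigg), \tag{14}$$

*and the averaged iterate of unmodified LGC attains it.*

### D. Tradeoff Between Waiting and Correcting

Suppose that the fastest $K$ replies take time $\mu_K$ and all $N$ take time $\mu_N$. A single correction then has $\tau=\lceil\mu_N/\mu_K\rceil-1$. By Theorem 1, the optimal time to reach error $\varepsilon\to0$ is asymptotic to

$$\mu_K\Gamma^2\frac{D^2}{\varepsilon^2}\le\big(G\sqrt{\mu_K}+\delta\sqrt{\mu_N}\big)^2\frac{D^2}{\varepsilon^2}.$$

The best threshold $K$ minimizes $\mu_K\Gamma^2$, which does not depend on $\varepsilon$. As $\mu_N/\mu_K\to\infty$, the speedup over synchronous SGD tends to $G^2/\delta^2$. The earlier guarantee gives $G/(2\delta)$.

For smooth objectives, it can pay to wait about $w$ rounds between steps and treat only later arrivals as corrections.

**Theorem 3.** *Under Assumptions 1 and 2, in the smooth case with $T\ge2m$ and $\sigma_0\le LD\sqrt T$,*

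$$\mathcal E_T=\Theta\bigg(\frac{\sigma_0D}{\sqrt T}+\min_{1\le w\le m}\Big\{\frac{LD^2w^2}{T^2}+\frac{DH_w}{\sqrt T}\Big\}\bigg). \tag{15}$$

Convexity is what makes the effect of the late part decay with $T$. Without it, that part may as well be discarded.

**Proposition 2.** *Let $F$ be $L$-smooth and possibly non-convex, with $F(0)-\inf F\le\Delta$. Let $g_t=\nabla F(x_t)$, $\|g_t-h_{t,k}\|\le\delta_k$ for $k\ge1$, and $m\le T$. The minimax value of $\min_{t\le T+1}\|\nabla F(x_t)\|^2$ is*

$$\Theta\Big(\min_{1\le w\le m}\{wL\Delta/T+\delta_w^2\}\Big).$$

*It is attained by waiting $w$ rounds per step and never correcting.*

All constants hidden in $\Theta$ are universal.

## V. Numerical Comparison

The table shows the asymptotic factor by which lateness multiplies the number of rounds in the Lipschitz case, for a single correction with $\delta=G/10$. The entries evaluate the formulas above; we ran no training experiments.

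| Lateness $\tau$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Waiting, $\tau+1$ | 2 | 11 | 101 | 1001 |
| Guarantee from [4], $C/G^2$ | 1.2 | 3 | 21 | 201 |
| Minimax value, $\Gamma^2/G^2$ | 1.199 | 1.719 | 3.980 | 17.283 |

At the one-round delay of [1], LGC is within $0.1\%$ of optimal in this example. The earlier guarantee becomes loose only when corrections are much later.

## VI. Conclusion

For Lipschitz convex objectives, the cost of late corrections is given by the single number $\Gamma$. SR-LGC attains this constant, and the original LGC rule attains its order under a natural condition on the corrections.

Our methods are tuned using the error profile and the horizon, and our lower bounds concern deterministic servers in high dimension. Assumption 1 treats the sampling noise in (1) as worst-case error, so we claim optimality for actual workers only in the noiseless Corollaries 1 and 2. Unknown profiles and partial mini-batches remain open.

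## Appendix

### A. Proof of Lemma 1

The minorant has $v_0=\delta_0^2$ and $v_m=0$. It dominates the linear sequence $\delta_{m-1}^2(m-k)/m$, so $v_{m-1}>0$. By convexity, the differences $v_k-v_{k+1}$ are nonincreasing, and hence all positive.

If $c_k<c_{k-1}$, then $v_k=\delta_k^2$, since otherwise $v_k$ could be raised. So we may replace $\delta_k^2$ by $v_k$ on the left of (8). Summation by parts then gives $\sum_k(v_k-v_{k+1})/c_k=\Gamma$.

Put $c_k=0$ for $k\ge m$. We have $(k+1)c_{2k}^2\le\sum_{l\ge k}c_l^2\le\delta_k^2$ and $c_{2k+1}\le c_{2k}$. Therefore

$$\Gamma\le2\sum_{k\ge0}\frac{\delta_k}{\sqrt{k+1}}\le4\sum_{k\ge0}\delta_k(\sqrt{k+1}-\sqrt k)=4H_0.$$

For the other direction, let $a_k=\sum_{l>k}(\delta_{l-1}-\delta_l)/\sqrt l$ for $0\le k<m$. Then $\sum_ka_k=H_0$, and the triangle inequality in $\ell_2$ gives $\sum_{j\ge k}a_j^2\le\delta_k^2$. By (8),

$$\sum_k\frac{a_k^2}{c_k}=\sum_k\Big(\frac1{c_k}-\frac1{c_{k-1}}\Big)\sum_{j\ge k}a_j^2\le\Gamma.$$

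Cauchy–Schwarz now gives $H_0^2\le\Gamma\sum_ka_k^2/c_k\le\Gamma^2$. □

### B. Proof of Lemma 2

Set all vectors with round index $t\le0$ to zero. For integers $t\le T$ and $k\ge0$, define

$$\ell_{t,k}(u)=\langle\bar h_{t,k},u-x_t\rangle-\frac{\rho_k}2\|u-x_t\|^2.$$

For $1\le k\le m$, let $a_k=\rho_{k-1}-\rho_k$ and

$$q_{t,k}=\frac{a_k}{2\rho_{k-1}^2}\|h_{t,k}-\bar h_{t,k-1}\|^2.$$

By (4) and completing the square,

$$\ell_{t,k}(u)-\ell_{t,k-1}(u)=\frac{a_k}{\rho_{k-1}}\langle h_{t,k}-\bar h_{t,k-1},u-x_t\rangle+\frac{a_k}2\|u-x_t\|^2\ge-q_{t,k}. \tag{16}$$

For $k>m$ the difference vanishes, and we put $q_{t,k}=0$.

Let $A=\sum_k\rho_k$ and

$$\Psi_s(u)=\frac A2\|u\|^2+\sum_{t\le s}\ell_{t,s-t}(u).$$

The sum includes $t\le0$ and has finitely many nonzero terms. The quadratic terms cancel, so $\Psi_s$ is affine and $\Psi_0=0$. By (5), the gradient of $\Psi_s$ is $\rho_0(x_s-\tilde x_s)$. Since $x_s=\Pi(\tilde x_s)$, the point $x_s$ minimizes $\Psi_s$ over $\mathcal X$. Using $\ell_{s,0}(x_s)=0$ and (16), we get

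$$\min_{\mathcal X}\Psi_s=\Psi_s(x_s)\ge\Psi_{s-1}(x_s)-\sum_{t<s}q_{t,s-t}\ge\min_{\mathcal X}\Psi_{s-1}-\sum_{t<s}q_{t,s-t}.$$

Hence $\Psi_T(u)\ge-\sum_{t+k\le T}q_{t,k}$. Applying (16) to the remaining ages gives

$$\langle g_t,u-x_t\rangle\ge\ell_{t,T-t}(u)-\sum_{k>T-t}q_{t,k}\qquad(t\le T).$$

Summing over $t$, we obtain

$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac A2\|u\|^2+\sum_{t=1}^T\sum_{k=1}^mq_{t,k}.$$

It remains to evaluate the inner sum. For $1\le k<m$, the vector $\bar h_{t,k}$ is the weighted mean of $\bar h_{t,k-1}$ and $h_{t,k}$, with weights $1/\rho_{k-1}$ and $\lambda_k$. The variance identity for two points gives

$$\frac{\|g_t-\bar h_{t,k-1}\|^2}{\rho_{k-1}}+\lambda_k\|g_t-h_{t,k}\|^2=\frac{\|g_t-\bar h_{t,k}\|^2}{\rho_k}+2q_{t,k}.$$

Also $2q_{t,m}=\|g_t-\bar h_{t,m-1}\|^2/\rho_{m-1}$. Telescoping yields $2\sum_{k=1}^mq_{t,k}=\sum_{k=0}^{m-1}\lambda_k\|g_t-h_{t,k}\|^2$, which proves (9). □

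### C. Proofs of Theorem 1 and Corollary 1

*Upper bound.* Apply (9) over $T+1$ rounds with $u=x^*$. The gradient $g_{T+1}$ is used only in the analysis. By (8), each term on the right has expectation at most $D\Gamma\sqrt{T+1}/2$. The left side has expectation at least $\sum_t\mathbb E[F(x_t)-F^*]$. Jensen's inequality gives the claim.

*A rotation argument.* Let $\mathcal V_j\subseteq\mathbb R^n$ be the span of the first $\min\{j,n\}$ standard basis vectors $e_1,e_2,\dots$. Consider an instance on $\mathbb R^n$ whose responses are functions of the query. Call it *slow* if, for $t\le T$ and $x\in\mathcal V_{t-1}$, every response to $x$ available at age $k$ lies in $\mathcal V_{t+k-1}$.

Denote the output by $x_{T+1}$. For a matrix $U$ with $n+T+1$ rows and orthonormal columns $U_1,\dots,U_n$, the rotated instance has objective $F(U^\top x)$. Its responses are $U$ times the original responses to $U^\top x$. We claim that, for every deterministic server and every slow instance, some $U$ gives

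$$U^\top x_t\in\mathcal V_{t-1}\qquad(1\le t\le T+1). \tag{17}$$

Once $x_t$ is determined, choose $U_t$ orthogonal to $x_1,\dots,x_t$ and to the earlier columns. Choose any columns left at the end orthogonal to all queries and to each other. Then $U^\top x_s$ lies in $\mathcal V_{s-1}$ and depends only on $U_1,\dots,U_{s-1}$. By slowness, every response available for choosing $x_t$ involves only $U_1,\dots,U_{t-1}$. So the construction is consistent, and (17) holds.

Rotation preserves all our assumptions. It therefore suffices to bound $F-F^*$ from below on $\mathcal V_T$.

*Lower bound.* Let $n=T+m$ and $u=-D(1,\dots,1)/\sqrt n$. For any nonnegative $c=(c_0,\dots,c_{m-1})$, define

$$\nu_j=\sum_{l=0}^{m-1}c_le_{j+l},\qquad\chi_c(x)=\max\Big\{0,\max_{1\le j\le T+1}\langle\nu_j,x-u\rangle\Big\}.$$

This convex function has minimum $0$ at $u$. Taking $j=T+1$ shows that

$$\chi_c\ge\frac{D\sum_lc_l}{\sqrt{T+m}}\qquad\text{on }\mathcal V_T. \tag{18}$$

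Where the inner maximum is negative, let all responses be zero. Elsewhere, let $j$ be the smallest maximizing index, and respond with the subgradient $g=\nu_j$ and the versions $h_k=\sum_{l<k}c_le_{j+l}$ for $k\le m$.

The value $\langle\nu_j,u\rangle$ does not depend on $j$. For $x\in\mathcal V_{t-1}$, all indices from $t$ onward therefore tie, and so $j\le t$. Thus the instance is slow. With $c$ from (7), we have $\|g-h_k\|^2=v_k\le\delta_k^2$ for $0\le k\le m$. Now (18) proves Theorem 1.

*Single correction.* If $G^2-\delta^2\ge\delta^2/\tau$, the minorant is piecewise linear through $(0,G^2)$, $(1,\delta^2)$ and $(\tau+1,0)$. Otherwise it is the segment joining the first and last of these points. This gives (11), together with $\kappa=c_1/c_0$ and $\eta=1/\rho_0$. The lower bound remains valid if $h_2,\dots,h_\tau$ are replaced by $h_1$.

For the statement about workers, let $m=\tau+1$ and

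$$a=\sqrt{G^2-\delta^2\tau/m}-\delta/\sqrt m\ge0,\qquad c'=(a,0,\dots,0),\qquad c''=\frac\delta{\sqrt m}(1,\dots,1).$$

Give $\chi_{c'}$ to the $K$ fast workers and $\chi_{c'}+\frac N{N-K}\chi_{c''}$ to the others, with the subgradients chosen above. The instance is slow, and $F=\chi_{c'}+\chi_{c''}$.

The fast and late workers deviate from the average subgradient by at most $\delta$ and $K\delta/(N-K)$, respectively. Both are at most $\beta$. The average has squared norm at most $a^2+2a\delta/\sqrt m+\delta^2=G^2$. Finally, (18) applies to both summands, and their total weight is

$$a+\delta\sqrt m=\sqrt{G^2-\delta^2\tau/m}+\delta\tau/\sqrt m\ge\Gamma\sqrt{\tau/m}.\qquad\square$$

### D. Proof of Proposition 1

Write

$$z_s=-\eta\sum_{t<s}g_t,\qquad r_s=\sum_{t<s}(g_t-h_{t,s-t}),\qquad x_s=z_s+\eta r_s. \tag{19}$$

With $S=\sum_{t\le T}g_t$, the regret against the best $u$ equals

$$D\|S\|-\frac\eta2\|S\|^2+\frac\eta2\sum_s\|g_s\|^2+\eta\sum_s\langle g_s,r_s\rangle. \tag{20}$$

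Since $\|r_s\|\le\sum_{k\ge1}\delta_k$, this is at most $D^2/(2\eta)+\eta CT/2$. Optimizing $\eta$ gives the upper bound.

For the lower bound, work in one dimension. Let $g_t=G$ for $t\le n$ and $g_t=-G$ afterward, where $n\ge T/2$. Let $h_{t,k}=(1-\delta_k/G)g_t$. Then $\sum_sg_sg_{s-k}\ge G^2(T-3k)$, so the last two terms of (20) total at least $\eta C(T-3m+3)/2$.

If $\eta\ge D/(GT)$, choose $n$ so that $|S-D/\eta|\le G$. The first two terms of (20) then total at least $D^2/(2\eta)-\eta G^2/2$. Hence (20) is at least

$$\frac{D^2}{2\eta}+\frac{\eta C(T-3m)}2\ge D\sqrt{C(T-3m)}.$$

If $\eta<D/(GT)$, choose $n=T$. Then (20) is at least $DGT/2\ge DG\sqrt{2m(T-3m)}$, which suffices because $C\le2mG^2$. □

### E. Proof of Theorem 2

Let $\xi_{l,k}=h_{l,k}-h_{l,k-1}$. Set $g_l$ and its versions to zero for $l\notin[1,T]$, and extend (19) to all integers $s$. All intervals below are sets of integers. We have

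$$r_s=\sum_{k=2}^m\sum_l\xi_{l,k}\,\mathbf 1[s\in I_{l,k}],\qquad I_{l,k}=\{l+1,\dots,l+k-1\}.$$

Write $g(I)=\sum_{s\in I}g_s$, and define

$$R=\sum_{s=1}^T\mathbb E[F(x_s)-F^*],\qquad V=\sum_{s=1}^T\mathbb E\|g_s\|^2,\qquad P=\frac{D^2}{\eta^2T}+\frac VT,$$

$$M^2=\max_{1\le j\le m}\frac1{jT}\sum_{t\in\mathbb Z}\mathbb E\big\|g([t,t+j))\big\|^2.$$

These quantities are finite by induction on the round. For a fixed interval $J$ with $|J|\le m$, Cauchy–Schwarz gives

$$\sum_l\mathbb E\,|\langle\xi_{l,k},g(l+J)\rangle|\le TMb_k\sqrt{|J|}. \tag{21}$$

*Step 1: bounding $R$ in terms of $M$.* We have $\sum_s\langle g_s,r_s\rangle=\sum_{l,k}\langle\xi_{l,k},g(I_{l,k})\rangle$. By convexity, (20) and (21),

$$\frac R{\eta T}\le\frac P2+MB. \tag{22}$$

*Step 2: bounding $M$ in terms of $R$.* Let $j$ attain the maximum in $M$, and put $W_t=[t,t+j)$. Expanding the square and using (19),

$$\|g(W_t)\|^2=\sum_{s\in W_t}\Big(\|g_s\|^2+\frac2\eta\langle g_s,x_t-x_s\rangle+2\langle g_s,r_s-r_t\rangle\Big). \tag{23}$$

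Take expectations and sum over $t\in\mathbb Z$. The left side becomes $jTM^2$, and the first term on the right becomes $jV$.

For the second term, suppose first that $1\le t\le s\le T$. Then

$$\mathbb E\langle g_s,x_t-x_s\rangle\le\mathbb E[F(x_t)-F(x_s)]\le\mathbb E[F(x_t)-F^*].$$

So the windows with $t\ge1$ contribute at most $2jR/\eta$. Fewer than $j$ windows with $t\le0$ meet $[1,T]$. For each of them, $x_t=0$ and $\mathbb E\langle g_s,x^*-x_s\rangle\le0$, so its contribution is at most

$$\frac{2D}\eta\,\mathbb E\|g(W_t)\|\le\frac12\mathbb E\|g(W_t)\|^2+\frac{2D^2}{\eta^2}.$$

In total, the second term contributes at most $2jR/\eta+jTM^2/2+2jD^2/\eta^2$.

For the third term, expand $r_s-r_t$ in $\sum_{s\in W_t}\langle g_s,r_s-r_t\rangle$. The vector paired with $\xi_{l,k}$ depends on the position of $t$.

- If $t\le l$, it is $g(W_t\cap I_{l,k})$. This interval has length at most $k-1$, and is nonempty for at most $j$ values of $t-l$.
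- If $t\in I_{l,k}$, it is $-g(W_t\setminus I_{l,k})$. This interval has length at most $j$, and is nonempty for at most $\min\{j,k-1\}\le\sqrt{j(k-1)}$ values of $t-l$.
- If $t\ge l+k$, it is zero.

For fixed $k$ and $t-l$, the interval has the form $l+J$ with $J$ fixed. By (21), each of the first two cases contributes at most $jTMb_k\sqrt{k-1}$. Including the factor $2$ in (23), the third term contributes at most $4jTMB$.

Combining these bounds and then using (22),

$$M^2\le\frac{2V}T+\frac{4D^2}{\eta^2T}+\frac{4R}{\eta T}+8MB\le6P+12MB.$$

*Step 3: conclusion.* It follows that $M\le12B+\sqrt{6P}$. By (22),

$$\frac R{\eta T}\le\frac P2+12B^2+B\sqrt{6P}\le P+15B^2.$$

Substituting $V\le TG^2+2LR$ and using $2L\eta\le1/2$ gives (12). □

### F. Proof of Corollary 2

*Upper bound.* Any two averages of replies from the same round differ by at most $2\beta$. Hence

$$\|h_{t,k}-h_{t,k-1}\|\le2\beta\frac{K_k-K_{k-1}}{K_k}\le\frac{4\beta}N(K_k-K_{k-1}).$$

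Thus we may take $B\le\frac{4\beta}N\sum_i\sqrt{d_i}$. Apply Theorem 2 with $L=0$ and optimize $\eta$.

*Hard functions.* Let $n=2T$ and $u=-D(1,\dots,1)/\sqrt{2T}$. For $1\le k\le T$, put $\omega_k=\frac D4\sqrt{k/T}$. We construct a convex function $\phi_k$ on $\mathbb R^n$ with the following properties.

1. $\phi_k\ge0$, $\phi_k(u)=0$, and $\phi_k\ge\omega_k$ on $\mathcal V_T$.
2. $\|\nabla\phi_k\|\le1$, and $\nabla\phi_k$ is Lipschitz with constant $64T^2\omega_k/(k^2D^2)$.
3. If $t\le T$ and $x\in\mathcal V_{t-1}$, then $\nabla\phi_k(x)\in\mathcal V_{t+k-1}$.

Let $d=\lceil k/2\rceil$, $J=\lceil T/d\rceil+1$ and $\epsilon=\omega_k/J$. Then $Jd\le T+k\le2T$, and so $J\le4T/k$. For $1\le j\le J$, let $\nu_j=d^{-1/2}\sum_{l=(j-1)d+1}^{jd}e_l$. Define

$$\pi_j(x)=\langle\nu_j,x\rangle+2\omega_k-(j-1)\epsilon,\qquad\phi_k(x)=\max_{p\ge0,\ \sum_jp_j\le1}\Big\{\langle p,\pi(x)\rangle-\frac\epsilon2\|p\|^2\Big\}.$$

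Taking $p=0$ gives $\phi_k\ge0$. Since $\langle\nu_j,u\rangle\le-2\omega_k$, we have $\phi_k(u)=0$. On $\mathcal V_T$, putting all the weight on index $J$ gives at least $2\omega_k-J\epsilon=\omega_k$. This proves property 1.

The maximizer $p$ is the projection of $\pi(x)/\epsilon$ onto the feasible set, and $\nabla\phi_k=\sum_jp_j\nu_j$. The $\nu_j$ are orthonormal. So the gradient has norm at most $1$ and Lipschitz constant at most $1/\epsilon\le4T/(k\omega_k)$, which is the constant in property 2.

The projection has the form $p_j=(\pi_j(x)/\epsilon-\theta)_+$ for some $\theta\ge0$. Let $x\in\mathcal V_{t-1}$ and $j_0=\lceil(t-1)/d\rceil+1$. Then $\langle\nu_j,x\rangle=0$ for $j\ge j_0$. If $p_j>0$ for some $j>j_0$, then $p_{j_0}\ge p_j+1>1$, which is impossible. Since $j_0d\le t+2d-2\le t+k-1$, property 3 follows.

*Lower bound.* Let worker $i$ hold $F_i=\frac G2\phi_1+\frac\beta2\phi_{d_i}$ and always reply at age $d_i$. The instance is admissible and slow, with $F^*=0$. On $\mathcal V_T$,

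$$F\ge\frac D{8\sqrt T}\Big(G+\frac\beta N\sum_i\sqrt{d_i}\Big).$$

The claim follows from (17). □

### G. Proof of Theorem 3

*Upper bound.* Fix $w\le m$, and let $n=\lfloor T/(2w)\rfloor\ge T/(4w)$. Divide time into stages $j=0,1,\dots$ of $2w$ rounds each. Throughout stage $j$, the server queries one point $y_j$, with $y_0=0$.

Let $\hat g_j$ be the average of the gradients from the first $w$ rounds of stage $j$. For $l\ge1$, let $\hat h_{j,l}$ be the average of their versions of age $lw$. This vector is available at the start of stage $j+l$. We have

$$\mathbb E\|\hat g_j-\hat h_{j,l}\|^2\le\delta_{lw}^2,\qquad\mathbb E\|\hat g_j-\nabla F(y_j)\|^2\le\sigma_0^2/w.$$

Let $Q^2=\sum_{j=1}^nj^2\le n^3$. Define a new profile by

$$\delta'_0=\delta_w+\frac{2\sigma_0}{\sqrt w}+\frac{8LD}Q,\qquad\delta'_l=\delta_{lw}\quad(l\ge1),$$

and let $c'_l$ and $\Gamma'$ be its quantities from (7).

Run Algorithm 1, one round per stage $j\ge1$, on the ball of radius $D$ with $\rho_l=c'_lQ/D$. Use gradients $j\hat g_j$, versions $j\hat h_{j,l}$ and guesses $j\hat h_{j-1,1}$. Since $(c_0')^2\ge(\delta_0')^2-(\delta_1')^2$, we have $\rho_0\ge8L$. Call the iterates $z_j$, and set

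$$A_j=j(j+1)/2,\qquad y_j=(A_{j-1}y_{j-1}+jz_j)/A_j.$$

The output is $y_n$, which is available after $2wn\le T$ rounds.

Let $\Delta_j=\nabla F(y_j)-\nabla F(y_{j-1})$. Convexity and smoothness give

$$F(y_j)-F(y_{j-1})\le\langle\nabla F(y_j),y_j-y_{j-1}\rangle-\|\Delta_j\|^2/(2L).$$

Multiply this by $A_{j-1}$, add $j$ times $F(y_j)-F^*\le\langle\nabla F(y_j),y_j-x^*\rangle$, and sum over $j$. This yields

$$A_n\mathbb E[F(y_n)-F^*]\le\mathbb E\sum_{j=1}^n\Big(j\langle\hat g_j,z_j-x^*\rangle-\frac{A_{j-1}}{2L}\|\Delta_j\|^2\Big). \tag{24}$$

The guesses satisfy $\mathbb E\|\hat g_j-\hat h_{j-1,1}\|^2\le2\mathbb E\|\Delta_j\|^2+2(\delta'_0)^2$. By (8) and (9),

$$\mathbb E\sum_{j=1}^nj\langle\hat g_j,z_j-x^*\rangle\le\frac32DQ\Gamma'+\frac1{8L}\sum_{j=1}^nj^2\,\mathbb E\|\Delta_j\|^2.$$

For $j\ge2$ we have $j^2\le4A_{j-1}$, and also $\|\Delta_1\|\le LD$. So the right side of (24) is at most $\frac32DQ\Gamma'+LD^2/8$.

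If $l\ge2$ and $(l-1)w<k\le lw$, then $l\le2k/w$. Lemma 1 therefore gives

$$\Gamma'\le4(\delta'_0-\delta'_1)+4\sqrt{2/w}\,H_w.$$

Dividing by $A_n\ge n^2/2$, the error is $O\big(LD^2/n^2+D(\sigma_0+H_w)/\sqrt{nw}\big)$. This is the upper bound in (15).

*Lower bound.* Even with immediate feedback, $T$ stochastic gradients of variance $\sigma_0^2$ leave a worst-case error of $\Omega(\min\{LD^2,\sigma_0D/\sqrt T\})$ on this class [21], [25]. It remains to obtain the second term of (15).

Let $w\ge1$ be the least integer with $DH_w/\sqrt T\le LD^2w^2/T^2$. We have $w\le m$ because $H_m=0$. Put $E=LD^2w^2/(64T^2)$. The minimum in (15) is at most $128E$.

We use the functions of Appendix F. If $w=1$, take $F=E\phi_1/\omega_1$ with exact responses. If $w\ge2$, let $\gamma_k=\delta_{k-1}-\delta_k$. By the minimality of $w$,

$$\sum_{k=w}^m\gamma_k\omega_k=\frac{DH_{w-1}}{4\sqrt T}>\frac{LD^2(w-1)^2}{4T^2}\ge E.$$

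Choose $\theta\in(0,1]$ with $\theta\sum_{k=w}^m\gamma_k\omega_k=E$, and take

$$F=\theta\sum_{k=w}^m\gamma_k\phi_k,\qquad h_k=\theta\sum_{w\le l\le k}\gamma_l\nabla\phi_l\quad(k\le m).$$

Then $\|\nabla F-h_k\|\le\sum_{l>k}\gamma_l=\delta_k$. In both cases, properties 1–3 show that $F$ is $L$-smooth, the instance is slow, and $F-F^*\ge E$ on $\mathcal V_T$. The claim follows from (17). □

### H. Proof of Proposition 2

*Upper bound.* Let $h$ be the version of age $w$ of $\nabla F(x)$. Smoothness gives

$$F(x-h/L)\le F(x)-\frac{\|\nabla F(x)\|^2}{2L}+\frac{\delta_w^2}{2L}.$$

The server can take $\lfloor T/w\rfloor\ge T/(2w)$ such steps. Summing shows that some iterate has squared gradient norm at most $4wL\Delta/T+\delta_w^2$.

*Lower bound.* By [22] and [23, Lemma 2], for every $n$ there is a function $f:\mathbb R^n\to\mathbb R$ with the following properties.

- $f(0)-\inf f\le12n$, $\nabla f$ is $152$-Lipschitz, and $\|\nabla f\|_\infty\le23$.
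- If $y$ is supported on the first $j$ coordinates, then $\nabla f(y)$ is supported on the first $j+1$.
- If $y_n=0$, then $\|\nabla f(y)\|>1$.

Let $w\ge1$ be the least integer with $\delta_w^2\le wL\Delta/T$. The minimum in the proposition is at most $2wL\Delta/T$. Put $n=\lfloor T/w\rfloor+1\le2T/w$ and $\epsilon^2=wL\Delta/(3648T)$. Writing $x^{[i]}$ for the $i$-th coordinate, define on $\mathbb R^{nw}$

$$F(x)=\frac{152\epsilon^2}L\,f\Big(\frac L{152\epsilon}\big(x^{[w]},x^{[2w]},\dots,x^{[nw]}\big)\Big).$$

This function is $L$-smooth, and $F(0)-\inf F\le\Delta$.

For a query $x$, let $j$ be the largest index with $x^{[jw]}\ne0$, or $0$ if there is none. At ages below $w$, respond with $\nabla F(x)$ with coordinate $(j+1)w$ set to zero, if that coordinate exists. From age $w$ on, respond exactly.

For $w\ge2$, minimality gives $\delta_{w-1}^2>wL\Delta/(2T)\ge(23\epsilon)^2$, so the responses are admissible. The instance is slow, and $nw>T$. By (17), every query has $\|\nabla F\|^2>\epsilon^2$, which proves the lower bound. □
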